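# Updating an optimal univariate microaggregation: a tight bound for the sum of squares under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Univariate microaggregation divides $n$ numbers into groups of at least $k$ with minimal distortion. Stamm and Schaub solve it in $O(n)$ time on sorted data. We ask how far this can be improved when a single value changes in an instance that has already been solved. We consider the sum of squares cost on integers of $O(\log n)$ bits, with the optimal cost reported up to an additive error of one. We show that $O(\min\{n,\,k^2\log k\log n\})$ time per update suffices. Our main result is a matching lower bound under the Strong Exponential Time Hypothesis (SETH). For $k=\lceil n^\kappa\rceil$ with any fixed $0<\kappa<1$, the bound $\min\{n,k^2\}$ cannot be improved by a polynomial factor, even with amortization and arbitrary polynomial preprocessing. Under these assumptions, recomputing from scratch is essentially optimal whenever $\kappa\ge 1/2$.

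## 1 Introduction

Data sets that are anonymized for publication often keep changing as records are corrected or replaced. Microaggregation anonymizes a numerical attribute by forming groups of at least $k$ records and releasing only the group means. The distortion is usually measured by the sum of squared errors (SSE). In univariate microaggregation (UM), an optimal grouping of sorted data can be found in $O(n)$ time, as shown by Stamm and Schaub [1].

Linear time is optimal for data that have yet to be read. It is less clear that it is needed after a small change. The data lie on a line, each cluster depends on fewer than $2k$ consecutive points, and the costs are concave. All of this suggests that most earlier work could be reused. We determine, under SETH, how much can.

**Contributions** The following statements concern SSE on integers of $O(\log n)$ bits, with the optimum reported up to an additive error of one.

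- We give a data structure with $O(k^2\log k\log n)$ time per update.
- Under SETH, for $k=\lceil n^\kappa\rceil$ and fixed $0<\kappa\le 1/2$, we rule out update time $O(k^{2-\varepsilon})$ with polynomial preprocessing.
- For fixed $1/2\le\kappa<1$ we likewise rule out update time $O(n^{1-\varepsilon})$. In this range the static algorithm of [1] is also an optimal dynamic algorithm, up to a factor $n^{o(1)}$.

The lower bound rests on three ideas. Points whose partial sums follow a circular arc can store an arbitrary table in the position of a cut. Equally spaced points act as a spring, so a few updates at the ends of the data set stretch all springs at once. Finally, the stretched data set samples the tables along arithmetic progressions, which suffices to evaluate a Boolean formula.

**Outline** Section 2 defines the problem. Section 3 states the two bounds and develops the reduction. Section 4 discusses their scope. The remaining proofs are in the appendix.

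### 1.1 Related work

For SSE, some optimal partition consists of intervals of $k$ to $2k-1$ points [2]. Hansen and Mukherjee [3] used this to solve UM as a shortest path problem. Stamm and Schaub [1] reached linear time through the concave least weight subsequence problem [4, 5]. These algorithms are static, and we know of no earlier lower bound on the update time of UM.

Conditional lower bounds are known for dynamic $k$-means in general metric spaces [6]. Closer to our setting are those for planar shortest paths [7], weighted edit distance [8] and weighted interval scheduling [9]. The last of these is also almost linear. Those reductions can choose the weights of edges, edits or intervals directly. In UM, all $\Theta(kn)$ relevant cluster costs are determined by $n$ numbers and are concave.

Several of our tools are borrowed. Balanced trees of distance matrices are standard (see, e.g., [10]). Running one stage of updates per partial truth assignment follows [11]. Encoding assignments by residues goes back to [12]. We also use the van der Corput sequence [13] and a variant of the inversion formula for the finite Radon transform [14].

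## 2 Problem formulation and preliminaries

For sorted data $x_1\le\dots\le x_n$, let $C(i,j)$ be the SSE of $x_{i+1},\dots,x_j$. Let OPT be the least total SSE of a partition into clusters of at least $k$ points, where $2\le k\le n$. By [2], we may restrict attention to *ordered* partitions, whose clusters are intervals separated by *cuts*. Splitting a cluster never increases the cost, and $C$ is concave (see [1]):
$$C(a,c)+C(b,d)\le C(a,d)+C(b,c)\qquad\text{for }a<b<c<d.$$

**Definition 1 (Dynamic UM).** The input consists of $k$ and of $n$ integers in $[0,n^K]$, for a constant $K$. An *update* replaces one value by another. After every update, OPT must be reported up to an additive error of one.

We use a word RAM with $O(\log n)$-bit words. A data structure has polynomial preprocessing and amortized update time $u$ if, for some constant $c$, it handles any $U$ updates in total time $O(n^c+Uu)$. Logarithms are binary, $\tilde O$ hides powers of $\log n$, and $[\cdot]$ is the indicator of a condition.

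**SETH [15].** For every $\gamma>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.

## 3 Dynamic univariate microaggregation

**Theorem 1.** *Dynamic UM can be solved with $O(nk\log k+n\log n)$ preprocessing and $O(\min\{n,\,k^2\log k\log n\})$ time per update.*

The proof is in Appendix A.1. The rest of this section establishes the matching lower bound.

**Theorem 2.** *Assume SETH, and let $K$ be a sufficiently large absolute constant. Fix $0<\kappa<1$ and $\varepsilon>0$. Dynamic UM with $k=\lceil n^\kappa\rceil$ cannot be solved with polynomial preprocessing and amortized update time $O(n^{\min\{2\kappa,1\}-\varepsilon})$.*

From now on $k$ and $n$ are large. An integer is *small* if its absolute value is at most $n^{O(1)}$, with an absolute constant in the exponent. A *table* is a function with small integer values.

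### 3.1 Reformulating chains as univariate microaggregation

Put $w=\lfloor k/10\rfloor$ and
$$g(\Delta)=(k+2w+\Delta)^3-(k+2w+\Delta).$$

**Definition 2 (Chain).** A chain has integer variables $z_1,\dots,z_m$ with $|z_t|<w$, and tables $V_1,\dots,V_m$. Each pair $z_t,z_{t+1}$ is joined by one of two links:

- A *spring* has a small integer stiffness $a_t\ge1$ and costs $a_t\,g(z_{t+1}-z_t)$.
- A *stop* has a setting $d_t\in\{-1,0,1\}$ and requires $z_{t+1}-z_t\ge d_t$.

The value of a feasible assignment is $\sum_tV_t(z_t)$ plus the cost of all springs.

**Lemma 3.** *Given a chain and $n\ge4(m+1)k$, we can construct in $\tilde O(n)$ time a data set of small nonnegative integers with the following properties.*

1. *Each stop corresponds to a run of equal values. Raising its setting by one removes one copy and changes nothing else. There are $n$ points whenever the settings sum to zero.*
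2. *For any settings that admit a feasible assignment, the minimum value of the chain can be recovered in constant time from any number within $1$ of OPT.*

For the proof see Appendix A.2.

### 3.2 Switching a table with one update

A table has $\Theta(k)$ entries, but two stops suffice to turn all of them on or off.

**Lemma 4.** *Consider $M$ integer variables in $[-w+2,w-2]$, consecutive ones joined by springs. There are $J$ tables, each attached to one variable, and only the tables that are switched on count towards the value. If $n\ge4(M+2J+1)k$, the minimum value can be maintained by dynamic UM on $n$ points, with one update per switch.*

*Proof.* Take a variable $y$ with tables $V_1,\dots,V_j$ and switches $b_1,\dots,b_j\in\{0,1\}$. Replace it by chain variables $z_0,\dots,z_{2j}$, joined by stops with settings
$$b_1,\,-b_1,\ \dots,\ b_j,\,-b_j.$$
The springs of $y$ attach to $z_0$ and $z_{2j}$. The stops force $z_{2j}\ge z_0$, with equality exactly when all of them are tight.

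Let $H_i$ be a table of prefix sums, so that $H_i(z+1)-H_i(z)=V_i(z)$. Add the terms $H_i(z_{2i-1})-H_i(z_{2i-2})$. Also add the penalty
$$\Lambda\,(z_{2j}-z_0)+\Lambda\,[\,|z_0|=w-1\,],$$
where the small integer $\Lambda$ exceeds twice the largest absolute value of the objective without penalties.

All penalties can vanish simultaneously, so they vanish in every minimizer. The variables then equal $y,\,y+b_1,\,y,\dots,y+b_j,\,y$, and the added terms equal $b_iV_i(y)$. A switch raises one setting and lowers another. By Lemma 3, this changes the value of one data point. ∎

### 3.3 The sweep algorithm

**Lemma 5.** *Let $2\le R\le P$, $k\ge30P(\log P+4)$ and $n\ge c_0(R+\log k)k$, for a suitable absolute constant $c_0$. Let $f_0,\dots,f_{R-1}$ be tables of period $P$. We can construct in $\tilde O(n)$ time an instance of dynamic UM on which, for any $b\in\{0,1\}^R$, the quantity*
$$\min_{0\le\alpha,\sigma<P}\ \min_{1\le\ell\le R}\ \sum_{t<\ell}b_t\,f_t(\alpha+t\sigma)\tag{1}$$
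*can be computed with $O(P\log k)$ updates and $\tilde O(P)$ further time. Afterwards the instance is back in its initial state.*

The algorithm steps through $\sigma=0,\dots,P-1$. Linear tables at the two ends of the chain apply a tension that stretches $R$ soft springs by $2\sigma$ each. A parity condition forces one of them to stretch by one more unit. The optimal partition then chooses both the starting point $\alpha$ and the exceptional spring $\ell$.

Left alone, the variables would drift by about $R\sigma$, which may far exceed $w$. We therefore interleave stiff springs that can jump back by a full period. Activating them in a low-discrepancy order keeps the drift at $O(P\log R)$, and each is activated at most once per sweep. The full proof is in Appendix A.3.

### 3.4 From satisfiability to sweeps

Each table in (1) sees only the combination $\alpha+t\sigma$. A block of tables can nevertheless compute a function of both numbers.

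**Lemma 6.** *Let $Q$ be squarefree and $F:\mathbb Z_Q^2\to\{0,1\}$. There are explicit integer functions $f_t$ of period $Q$, with $|f_t|\le Q^2$, such that*
$$\sum_{t\in T}f_t(\alpha+t\sigma)=Q\,F(\alpha,\sigma)$$
*for every set $T$ of $Q$ consecutive integers, every $\sigma$, and every $\alpha$ coprime to $Q$.*

For the proof see Appendix A.4.

*Proof of Theorem 2.* Put $\mu=\min\{2\kappa,1\}$, so that $0<\mu-\kappa\le\kappa$. Suppose that preprocessing time $O(n^c)$ and amortized update time $O(n^{\mu-\varepsilon})$ are possible. We may assume $c\ge3$ and $\varepsilon<\mu$.

Take a $q$-CNF formula with $N$ variables and $O(N^q)$ distinct clauses. Set
$$\delta=\min\Big\{\frac\varepsilon5,\frac{\mu-\kappa}4\Big\},\qquad n=2^{\lceil N/(c+1)\rceil},\qquad d=\lceil q/\delta\rceil,$$
$$h=\Big\lfloor\frac{(\kappa-\delta)\log n}d\Big\rfloor,\qquad \lambda=\lfloor(\mu-\kappa-3\delta)\log n\rfloor .$$
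For large $N$ there are distinct primes $p_1,\dots,p_d\in(2^h,2^{h+1}]$. Their product is $P=\Theta(n^{\kappa-\delta})$.

*Encoding assignments.* Divide the variables into groups $X_1,Y_1,\dots,X_d,Y_d$ of size $h$, a set of $\lambda$ *middle* variables, and the remaining *outer* variables. This is possible because $2dh+\lambda\le2\log n\le N$.

The lowest $h$ bits of $\alpha\bmod p_i$ assign $X_i$, and those of $\sigma\bmod p_i$ assign $Y_i$. Since $p_i>2^h$, every assignment to these groups arises from some pair $(\alpha,\sigma)$ with $\alpha$ coprime to $P$.

For a clause $\xi$, let $Q_\xi$ be the product of the primes $p_i$ for which $\xi$ contains a variable of $X_i\cup Y_i$. Then $Q_\xi\le2^{q(h+1)}=O(n^\delta)$. Let $F_\xi(\alpha,\sigma)$ indicate that none of the literals of $\xi$ from these groups is true. It depends only on $\alpha$ and $\sigma$ modulo $Q_\xi$.

A *block* for $\xi$ consists of $Q_\xi$ consecutive tables given by Lemma 6, where $t$ is the position in the entire list of tables. A *negated block* uses their negatives.

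*The list of tables.* Let $B$ be one more than the sum of $\max|f_t|$ over all tables in all blocks. The list starts with
$$f_0(z)=B+B\,[\gcd(z,P)>1].$$
For each assignment $\beta$ to the middle variables, append:

1. one block for each clause;
2. the constant table $-B$, called the *marker* of $\beta$, followed by the constant table $B$;
3. one negated block for each clause.

The list has length $R=\tilde O(2^\lambda n^\delta)=\tilde O(n^{\mu-\kappa-2\delta})$. Thus all hypotheses of Lemma 5 hold for large $N$. The tables are small and can be computed in $O(n^3)$ time.

*One stage per outer assignment.* Given an assignment to the outer variables, switch on the two blocks belonging to $(\beta,\xi)$ exactly when neither $\beta$ nor the outer assignment satisfies $\xi$. All tables outside the blocks stay on.

Suppose that $\alpha$ is coprime to $P$ and that the prefix in (1) ends at the marker of $\beta$. The constants cancel, as do the blocks of all earlier middle assignments. What remains is the sum of $Q_\xi$ over the clauses violated by the combined assignment. For every other choice of $\alpha$ and prefix, the tables outside the blocks contribute at least $B$, so the sum is positive. Hence (1) is zero exactly when the outer assignment extends to a satisfying one.

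*Running time.* We preprocess once and run one sweep per outer assignment. This takes
$$O(n^c)+2^{N-2dh-\lambda}\cdot\tilde O(Pn^{\mu-\varepsilon})=O(n^c)+\tilde O(2^Nn^{4\delta-\varepsilon}).$$
Since $4\delta-\varepsilon\le-\delta$, the total is $O(2^{(1-\gamma)N})$ for $\gamma=\delta/(2c+2)$. This $\gamma$ does not depend on $q$, contradicting SETH. ∎

## 4 Conclusions

Under SETH, dynamic UM for SSE with $k=\lceil n^\kappa\rceil$ and polynomial preprocessing has update time exponent exactly $\min\{2\kappa,1\}$, for every fixed $0<\kappa<1$. Reusing earlier work gives a polynomial gain over [1] precisely when $\kappa<1/2$.

**Limitations** The lower bound needs inverse polynomial relative precision, so it says nothing about constant-factor approximation. It does not cover $k=\Theta(n)$. It is also specific to SSE, and we leave the other cost functions of [1] open. For the constant values of $k$ common in practice, Theorem 1 gives logarithmic update time.

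**Reporting clusters instead of costs** Theorem 2 also applies to a structure that implicitly maintains an optimal ordered partition and, within the same time bound, reports the endpoints of the cluster containing a given rank. Each such query reveals one chain variable (Appendix A.2). In the sweep, one query gives $\alpha$, and a binary search on parity gives $\ell$ (Appendix A.3). The resulting truth assignment can then be checked directly.

## A Appendix

### A.1 Proof of Theorem 1

**Integer costs.** Replace $C(i,j)$ by $\lfloor4n^2C(i,j)\rfloor+(j-i)^2$. Rounding changes the slack of a concavity inequality by less than $2$, and the square adds at least $2$. The new cost is therefore concave, and splitting remains beneficial. The total cost of any partition is within $2n^2$ of $4n^2$ times its SSE, so it suffices to minimize the new cost exactly.

Updating a sorted array and rerunning [1] takes $O(n)$ time. For the other bound we may assume $n\ge20k$. We allow only clusters of $k$ to $2k-1$ points.

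**The tree.** Maintain boundaries $0=b_0<\dots<b_r=n-2k+1$ with consecutive differences in $[4k,12k]$. Every partition has a cut in each *gate* $G_t=[b_t,b_t+2k)$, counting $0$ and $n$ as cuts. The stretches between consecutive boundaries are the leaves of a balanced binary tree.

A node spanning $b_s$ to $b_t$ stores two numbers for every $i\in G_s$ and $j\in G_t$. These are the optimal cost $D(i,j)$ for the points $i+1,\dots,j$, and the least number of clusters that attains it. Indices are stored relative to their gates.

An update is a deletion followed by an insertion. Including the splitting or merging of stretches, it affects $O(1)$ leaves and $O(\log n)$ inner nodes. A leaf is recomputed in $O(k^2)$ time by one run of the static algorithm for each $i$. An infinitesimal surcharge per cluster preserves concavity and yields the cluster counts. It remains to combine two children in $O(k^2\log k)$ time.

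**Combining children.** Fix $i$. For $j\ge i+k$, let $\pi(j)$ be the smallest possible last cut before $j$ in an optimal partition of $i+1,\dots,j$. Put $\pi(i)=i$.

The map $\pi$ is nondecreasing. Indeed, suppose $\pi(j')<\pi(j)<j<j'$. Exchanging the right ends of the two last clusters keeps their sizes admissible. By concavity, $\pi(j')$ is then optimal for $j$ too, a contradiction. It follows by induction that the cut reached by going back $t$ clusters from $j$, in any optimal partition, is at least $\pi^t(j)$.

For $j$ in the right gate, let $p(j)$ be the least $t$ for which $\pi^t(j)$ lies in the middle gate, and put $l(j)=\pi^{p(j)}(j)$. Consider all $l$ in the middle gate that minimize $D(i,l)+D(l,j)$. By the previous paragraph, $(p(j),l(j))$ is the lexicographically least of the pairs (stored count for $(l,j)$, $l$). It can thus be found by a scan. The count for $(i,j)$ is $p(j)$ plus the count for $(i,l(j))$.

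Since $\pi$ is nondecreasing, $(p(j),l(j))$ is lexicographically nondecreasing in $j$. Moreover, $p$ takes at most three values, because $\pi^2(j')<j$ for all $j,j'$ in the same gate.

Solve the two extreme values of $j$ by full scans, and then bisect. For the midpoint of $j_1<j_2$, scan $[l(j_1),l(j_2)]$ if $p(j_1)=p(j_2)$, and the entire gate otherwise. Each level of the bisection has at most two full scans, and its other scans have total length $O(k)$. This takes $O(k\log k)$ time for each of the $2k$ values of $i$. The tree has $O(n/k)$ nodes, which gives the preprocessing bound. ∎

### A.2 Proof of Lemma 3

**Layout.** In sorted order, the data consist of

plateau $0$, window $1$, plateau $1$, …, window $m$, plateau $m$.

Every window has $2w$ points. For $1\le t<m$, plateau $t$ has $3k-2w-d_t$ points, where we put $d_t=-2w$ for a spring. Plateau $m$ has $2k$ points. The size of plateau $0$ is fixed so that the total is $n$ when all stops are set to zero. Every plateau then has at least $2k$ points.

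Call an ordered partition *regular* if every window has a cut strictly inside it and both clusters at that cut have exactly $k$ points. Let $w+z_t$ be the number of points of window $t$ to the left of its cut, so that $|z_t|<w$. The two clusters take $k-w-z_t$ points from plateau $t-1$ and $k-w+z_t$ points from plateau $t$.

For $1\le t<m$, this leaves
$$s_t=k+z_{t+1}-z_t-d_t$$
points of plateau $t$. Since $0<s_t<2k$, they must form exactly one cluster, which requires $s_t\ge k$. For a stop this is precisely its constraint, and for a spring it always holds. The two end plateaus always retain at least $k$ points. Thus the vectors $z$ that arise from regular partitions are exactly the feasible assignments.

**Ideal data.** We first choose values for which all regular partitions tie. Give plateau $t$ the constant value $2t+1$. Put
$$\rho^2=(k-w)^2+w^2+\frac k2,\qquad r_z=\sqrt{\rho^2-z^2}\ \text{ for }|z|<w,\qquad r_{\pm w}=k-w .$$
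Window $t$ has the values $2t+u_z$ for $-w<z\le w$, where $u_z=r_{z-1}-r_z$. These offsets sum to zero.

On $[-w,w]$, the arc $\sqrt{\rho^2-z^2}$ has slope at most $1/9$ in absolute value and second derivative at most $-1/\rho\le-1/k$. The values $r_{\pm w}$ lie below the arc by at most $5/18$. Hence
$$|u_z|\le\tfrac12\qquad\text{and}\qquad u_{z+1}-u_z\ge\tfrac1k .$$

Consider the two clusters of size $k$ at cut $z$ of window $t$, with all values measured from $2t$. We use the following notation:

- $L$ and $H$ are the sums of their lower and higher plateau points.
- $Z$ is the sum of squares of all these plateau points.
- $U$ is the sum of squares of the window.
- $S$ is the sum of the window points to the left of the cut.

Whenever the window sums to zero, the two clusters together cost
$$U+Z-\frac{(L+S)^2+(H-S)^2}k=U+Z-\frac2k\left[\Big(\frac{H-L}2-S\Big)^2+\Big(\frac{H+L}2\Big)^2\right].\tag{2}$$
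For the ideal data, $(H-L)/2=k-w$, $(H+L)/2=z$, $Z=2(k-w)$ and $S=k-w-r_z$. So for every $|z|<w$ the cost equals
$$T^*=U+2(k-w)-\frac{2\rho^2}k=U+\frac{2w(k-2w)}k-1 .$$
All regular partitions therefore cost $mT^*$.

**Irregular partitions cost at least $mT^*+1/(8k^2)$.** A cluster that meets two windows contains a whole plateau. Split it there, leaving at least $k$ plateau points on each side. This does not increase the cost. The partition stays irregular, because each new cluster meets a window and has more than $k$ points. We may thus assume that no cluster meets two windows, and bound the cost at each window separately. As $2w<k$, a window meets at most two clusters.

*Two clusters.* Each contains the corresponding cluster of size $k$, and adding points never decreases SSE. Together they cost at least $T^*$. The mean of each cluster of size $k$ is at least $1/(2k)$ away from its plateau. One further plateau point therefore adds at least
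$$\frac k{k+1}\cdot\frac1{4k^2}\ge\frac1{8k^2}.$$

*One cluster.* It contains the whole window, $a$ lower plateau points and $b$ higher ones, where $v=a+b\ge k-2w$. Its cost is
$$U+v-\frac{(b-a)^2}{v+2w}\ \ge\ U+\frac{2wv}{v+2w}\ \ge\ T^*+1 .$$

Every window thus costs at least $T^*$, and a window that violates regularity costs at least $1/(8k^2)$ more.

**Adding springs and tables.** Let $\eta=n^{-8}$, and let $\theta$ be an inverse power of $n$. Replace the plateau of each spring by an arithmetic progression that starts at $2t+1$ and has spacing $\theta\sqrt{12a_t}$. Choose $\theta$ so that no plateau point moves by more than $\eta$ and $\theta^2|V_t|\le\eta$ for all $t$. In a regular partition, the cluster inside such a plateau costs
$$12a_t\theta^2\cdot\frac{s_t^3-s_t}{12}=\theta^2a_t\,g(z_{t+1}-z_t).$$

For window $t$, compute $L$, $H$ and $Z$ as functions of $z$ from the new plateaus. They do not depend on the settings, because the plateaus of stops are constant. Put $S(\pm w)=0$, and for $|z|<w$ put
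$$S(z)=\frac{H-L}2-\sqrt{\rho^2-\Big(\frac{H+L}2\Big)^2+\frac k2\Big(Z-2(k-w)-\theta^2V_t(z)\Big)} .$$
Give the window the offsets $S(z)-S(z-1)$, which again sum to zero. By (2), its two clusters now cost $\theta^2V_t(z)$ plus a constant independent of $z$. Every regular partition consequently costs
$$T_0+\theta^2\cdot(\text{value of its assignment}),\tag{3}$$
where $T_0$ is a computable constant independent of the settings.

Compared with the ideal data, $L$, $H$ and $Z$ change by $O(k\eta)$. The radicand was at least $(k-w)^2$ and changes by $O(k^2\eta)$. Hence every point moves by $O(k\eta)$, and the sorted order is preserved.

The data have range $O(n)$, so moving each point by at most $\zeta\le1$ changes the cost of any partition by $O(n^2\zeta)$. Here this is $O(n^{-5})$, far below $1/(8k^2)$. Thus, whenever a feasible assignment exists, all optimal ordered partitions are regular.

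**Rounding.** Multiply the data by $\Gamma=n^3/\theta^2$ and replace each value by an integer within distance $1$, treating equal values alike. This preserves the order. In the original units, the cost of any partition changes by $O(\theta^2/n)$, and the permitted reporting error is $\Gamma^{-2}$.

Since chain values are integers, rounding in (3) recovers the minimum. Moreover, the window cuts of every optimal ordered partition form a minimizing assignment. All numbers need only $O(\log n)$ bits of precision, and with prefix sums the construction takes $\tilde O(n)$ time. ∎

### A.3 Proof of Lemma 5

**Springs under tension.** For an integer $e$ with $|e|\le2P$, put $\tau_e=g(e+1)-g(e)-1$ and
$$g_e(\Delta)=g(\Delta)-g(e)-\tau_e(\Delta-e).$$
The second differences of $g$ are at least $6$ on $(-2w,2w)$. On this range, therefore,
$$g_e(e)=0,\qquad g_e(e+1)=1,\qquad g_e(\Delta)\ge2\ \text{ otherwise}.\tag{4}$$

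**The jumps.** For $i=\sum_ji_j2^j$ in binary, let $\phi(i)=\sum_ji_j2^{-j-1}$ be the van der Corput sequence. Given $\sigma$, define for $1\le t\le R$
$$e_t=-2P\,[\phi(t-1)<\sigma/P].$$
Let $c_t$ be the number of nonzero values among $e_1,\dots,e_t$, with $c_0=0$.

The set $\{0,\dots,t-1\}$ splits into at most $\log R+1$ aligned dyadic intervals. On one of length $2^j$, the map $\phi$ takes exactly one value in each interval $[a2^{-j},(a+1)2^{-j})\subseteq[0,1)$. The number of these values below $\sigma/P$ is thus within $1$ of $2^j\sigma/P$. Summing over the intervals gives
$$|t\sigma-Pc_t|\le P(\log R+1).\tag{5}$$

**The objective.** Use the variables $y_0,y'_1,y_1,\dots,y'_R,y_R$, in this order, and write $\Delta_t=y'_t-y_{t-1}$. We minimize $A_1E_1+A_2E_2+E_3$, where
$$E_1=\sum_{t=1}^Rg_{e_t}(y_t-y'_t)+[y_0\text{ odd}]+[y_R\text{ even}],$$
$$E_2=\sum_{t=1}^Rg(\Delta_t)-\tau_{2\sigma}(y_R-y_0),$$
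$$E_3=\sum_{t<R,\ y_t\text{ even}}b_t\,f_t(y_t/2).$$
Choose small integers $A_2>2\max|E_3|$ and $A_1>2\max|A_2E_2+E_3|$, where the maxima range over all assignments, all $\sigma$ and all $b$. Then $E_1$, $E_2$ and $E_3$ are minimized in this order of priority.

By (4), $E_1\ge0$, with equality exactly when $y_0$ is even, $y_R$ is odd, and $y_t-y'_t=e_t$ for all $t$. In that case
$$y_R-y_0=\sum_t\Delta_t+\sum_te_t .$$
Hence $\sum_t\Delta_t$ is odd, and $E_2$ equals $\sum_tg_{2\sigma}(\Delta_t)$ plus a known constant. By (4), this sum is at least $1$. Equality holds exactly when one $\Delta_\ell$ equals $2\sigma+1$ and all others equal $2\sigma$.

Writing $y_0=2\alpha$, both bounds are attained precisely by the assignments
$$y_t=2(\alpha+t\sigma-Pc_t)+[t\ge\ell],\qquad y'_t=y_t-e_t,$$
that lie in the permitted range. For $0\le\alpha<P$ and any $\ell$, inequality (5) bounds their absolute values by $2P(\log R+3)+1\le w-2$. So every residue of $\alpha$ and every $\ell$ is available. On these assignments, periodicity gives
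$$E_3=\sum_{t<\ell}b_t\,f_t(\alpha+t\sigma).$$
After subtracting a known constant, the minimum of the objective is therefore the minimum in (1) for this $\sigma$.

**Counting updates.** Up to a known constant, the objective consists of springs of stiffness $A_1$ or $A_2$ and the following switchable tables:

- two parity tables and the $R$ tables of $E_3$;
- four linear tables per stiff spring, one for each end and each possible value of $e_t$;
- two linear tables for each of the $O(\log k)$ binary digits of $\tau_{2\sigma}$, one at $y_0$ and one at $y_R$.

There are $O(R+\log k)$ variables and tables in total, so Lemma 4 applies.

Setting $b$ takes $O(R)$ updates. Each step of $\sigma$ takes $O(\log k)$ updates to set the tension. Each $e_t$ changes at most once during the sweep, at a time that can be precomputed. Restoring the initial state takes $O(R+\log k)$ updates. Since $R\le P$, the total is $O(P\log k)$. The constants to be subtracted depend only on $\sigma$ and $c_R$, so the remaining work is $\tilde O(P)$. ∎
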